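\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Markov Lattices of Nearly Optimal Size\\ for Smooth, Possibly Degenerate Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many representative points a finite Markov system needs in order to replace a diffusion in $\Rb^n$. We assume Lipschitz, smooth coefficients with derivatives of polynomial growth, but no ellipticity or bracket condition. For every $\gamma>0$ and all small $\eps$, we construct a Markov chain with at most $\eps^{-2-\gamma}$ stages, $\eps^{-n-\gamma}$ points per stage, and $\eps^{-\gamma}$ successors per point. All its multi-step kernels are within $\eps$ of the true ones in the integrated transportation distance. It also evaluates, within $\eps$, every stopping problem with $1$-Lipschitz rewards and any finite set of exercise dates. For Brownian motion the exponents $n$ and $2$ cannot be lowered, and estimates that add up one-step errors require order $\eps^{-2n}$ points per stage. Finally, we show that no bound on the points per stage that is independent of the number $N$ of dates holds for the first-order mean--semideviation with risk aversion $N^{-1/2}$.
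\end{abstract}

\section{Introduction}

Let $X$ be a Markov process in $\Rb^n$, started at $x_0$ and observed at times $0=t_0<\dots<t_N=1$:
\[
X_{t_{i+1}}\sim Q_i(X_{t_i}),\qquad i=0,\dots,N-1 .
\]
Many evaluation problems for $X$ have the backward form
\begin{equation}\label{backward}
v_i(x)=\sigma_i\big(x,Q_i(x),v_{i+1}\big),\qquad i=N-1,\dots,0,
\end{equation}
with a given function $v_N$ and transition risk mappings $\sigma_i$. Two basic examples are optimal stopping and the first-order mean--semideviation:
\begin{align}
\sigma_i(x,\mu,v)&=\max\big(r_{t_i}(x),\,\Eb_\mu v\big),\label{stop}\\
\sigma_i(x,\mu,v)&=\Eb_\mu v+\varkappa\,\Eb_\mu(v-\Eb_\mu v)_+ .\label{msd}
\end{align}

Lin and Ruszczy\'nski \cite{LR,LR2} replace the $Q_i$ by kernels supported on finite sets of representative points. We call the resulting chain a \emph{lattice}. They bound the error in \eqref{backward} by a weighted sum of integrated transportation distances between one-step kernels. In experiments with American basket options, they find that the total number of points need only grow linearly with $N$. Their estimate does not yield this at a fixed accuracy. Even for Brownian motion, it certifies the accuracy $\eps$ only with order $(\sqrt N/\eps)^n$ points per stage or more (Remark~\ref{r:onestep}).

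Our objective is to determine how many points are really needed. A single distribution with a bounded density requires order $\eps^{-n}$ points \cite{GL}. We prove that, for every diffusion with Lipschitz, smooth coefficients whose derivatives grow polynomially, $\eps^{-n-\gamma}$ points per stage suffice for the whole system, with any $\gamma>0$. One lattice serves all $1$-Lipschitz rewards in \eqref{stop} and all finite sets of exercise dates. The rewards need no regularity in time, and the diffusion may degenerate in any way. So the linear growth observed in \cite{LR} can be achieved for stopping problems, with essentially the one-stage number of points. For \eqref{msd} with $\varkappa=N^{-1/2}$, we prove that it cannot.

After the preliminaries, in \S\ref{s:stability} we bound the error of a stopping problem by the \emph{largest} distance between multi-step kernels. This estimate needs only a Lipschitz flow. In \S\ref{s:construction} we construct lattices for which that distance is small, and obtain the main result, Theorem~\ref{t:main}. The lower bounds are in \S\ref{s:lower}.

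Finite approximations of diffusions have a long history \cite{KD}. For quantization trees with $M$ points per stage, Bally and Pag\`es \cite{BP} bound the spatial error by a multiple of $NM^{-1/n}$. Pag\`es and Sagna \cite{PS} obtain $\sqrt N M^{-1/n}$ for backward stochastic differential equations. With $N\sim\eps^{-2}$, these estimates ask for $\eps^{-3n}$ and $\eps^{-2n}$ points per stage. For monotone difference schemes with degenerate coefficients, Krylov \cite{Kr} and, for stopping, Gy\"ongy and \v{S}i\v{s}ka \cite{GS} prove order $1/2$ in the space step. This again means $\eps^{-2n}$ points. These results require less smoothness than ours, but we know of no better published exponent for general smooth degenerate diffusions. Recombining trees are constructed in \cite{BDG} by Skorokhod embedding in dimension one, and in \cite{COA} by moment matching. Sizes of scenario trees in the nested distance are estimated in \cite{PP}.

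Several of our tools are classical. We use the splitting of Nummelin and of Athreya and Ney \cite{Nu,AN}. Regeneration yields exact discretizations in the work of Lyons and Sullivan \cite{LS}, and families of distributions whose mixtures are preserved by the dynamics appear in \cite{RP}. We lift the vector fields to a nilpotent group as in \cite{RS,Ca}. The bisection in \S\ref{s:stability} follows the pattern of the Rademacher--Menshov inequality.

\section{Preliminaries}\label{s:prelim}

\subsection{Lattices and their errors}

\begin{definition}
A \emph{lattice} consists of times $0=t_0<\dots<t_N=1$, finite sets $\Xc_i\subset\Rb^n$ with $\Xc_0=\{x_0\}$, and stochastic kernels $\wt Q_i$ from $\Xc_i$ to $\Xc_{i+1}$. The corresponding Markov chain $\wt X$ is held constant on each interval $[t_i,t_{i+1})$.
\end{definition}

Let $\wt\lambda_i$ be the law of $\wt X_{t_i}$. Let $Q_{ij}$ and $\wt Q_{ij}$ be the kernels of $X$ and $\wt X$ from $t_i$ to $t_j$. With the Wasserstein distance $W_p$, put $d_{ij}(z)=W_p(Q_{ij}(z),\wt Q_{ij}(z))$. The integrated transportation distance of \cite{LR} and its maximum over pairs of times are
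\[
\Wc_p^{\wt\lambda_i}(Q_{ij},\wt Q_{ij})=\Big(\int d_{ij}^{\,p}\,d\wt\lambda_i\Big)^{1/p},
\qquad
\varDelta_p=\max_{i<j}\Wc_p^{\wt\lambda_i}(Q_{ij},\wt Q_{ij}).
\]

\begin{definition}
A \emph{stopping problem} is given by a finite nonempty set $D\subset[0,1]$ and $1$-Lipschitz functions $r_t:\Rb^n\to\Rb$, $t\in D$. Its values are $v=\sup_\tau\Eb\, r_\tau(X_\tau)$ and $\wt v=\sup_\tau\Eb\, r_\tau(\wt X_\tau)$, over the $D$-valued stopping times of the respective systems. A lattice is \emph{$\eps$-accurate} if $|v-\wt v|\le\eps$ for every stopping problem.
\end{definition}

\subsection{The diffusion and its nilpotent lift}

Consider the Stratonovich equation
\begin{equation}\label{sde}
dX_t=V_0(t,X_t)\,dt+\sum_{i=1}^d V_i(t,X_t)\circ dW^i_t
\end{equation}
under the following assumptions.
\begin{description}
\item[(A1)] The coefficients of the It\^o form of \eqref{sde} are Lipschitz in $x$, uniformly in $t$.
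\item[(A2)] Each $V_i$ is smooth on $\Rb\times\Rb^n$. It and each of its derivatives are bounded by a polynomial in $|x|$, uniformly in $t$.
\end{description}
Write $X^{s,x}$ for the solution started from $x$ at time $s$. On bounded time intervals, for every $q\ge1$, we have the standard estimates
\begin{gather}
\Big\|\sup_{t\ge s}|X^{s,x}_t-X^{s,y}_t|\Big\|_q\le L_q|x-y|,\label{lip}\\
\Big\|\sup_{s\le t\le s+\delta}|X^{s,x}_t-x|\Big\|_q\le C_q(1+|x|)\sqrt\delta.\label{osc}
\end{gather}

Fix an integer $k\ge5$. Give the letter $e_0$ weight $2$ and the letters $e_1,\dots,e_d$ weight $1$. In the free associative algebra on these letters, set all words of weight above $k$ to zero. Let $\mathfrak g$ be the Lie algebra generated there by the letters, and let $G=\exp\mathfrak g$. This is a nilpotent group with dilations defined by the weights.

By \cite{HS}, $G$ has a continuous norm that is homogeneous of degree one, is smooth away from the identity, and satisfies $\|g^{-1}\|=\|g\|$ and $\|gg'\|\le\|g\|+\|g'\|$. The coefficient $t(g)$ of $e_0$ is additive, and we put $G_t=\{g:t(g)=t\}$. Let $S_\delta\in G_\delta$ be the truncated signature of $(t,W_t)$ over an interval of length $\delta$, so that $dS=Se_0\,dt+\sum_iSe_i\circ dW^i$. The law of $\|S_\delta\|/\sqrt\delta$ does not depend on $\delta$ and has all moments.

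Put $\bar V_0=\partial_t+V_0$ and $\bar V_i=V_i$ for $i\ge1$. Let the linear map $\Gamma$ send a word $e_{i_1}\cdots e_{i_l}$ of weight at most $k$ to the operator $\bar V_{i_1}\cdots\bar V_{i_l}$. For $\xi\in\mathfrak g$, the operator $\Gamma\xi$ is a vector field on space--time, and we denote its time-one flow by $x\mapsto x\cdot\exp\xi$. Here points of $\Rb^n$ carry a time, which we suppress. If $x$ has time $s$, then $x\cdot g$ has time $s+t(g)$. Differences and norms refer to the space components.

\begin{lemma}\label{l:lift}
Assume (A1)--(A2). There are $C$ and $\kappa\in(0,1)$ such that the following holds for all large $K$. Let $x,y$ have the same time $s$, let $|x|,|y|\le2K$, and let $\|g\|,\|g'\|\le R\le K^{-C}$.
\begin{enumerate}
\item[(i)] $|x\cdot g-x|\le K^CR$ and $|(x\cdot g-x)-(y\cdot g-y)|\le K^CR\,|x-y|$.
\item[(ii)] $|(x\cdot g)\cdot g'-x\cdot(gg')|\le K^CR^{k+1}$.
\item[(iii)] If $K\sqrt\delta\le K^{-C}$, then $\|S_\delta\|\le K\sqrt\delta$ and $|X^{s,x}_{s+\delta}-x\cdot S_\delta|\le K^C\delta^{(k+1)/2}$, except with probability at most $C_qK^{-q}$, for every $q$.
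\item[(iv)] For $u\in G_0$ with $\|u\|\le\kappa\sqrt\delta$, let $\mu_u$ be the law of $uS_\delta$ conditioned on $\|uS_\delta\|\le K\sqrt\delta$. Then $\mu_-\le\mu_u\le\mu_+$ for two measures that do not depend on $u$ and have masses in $[K^{-C},K^C]$.
\end{enumerate}
\end{lemma}
These facts are essentially classical; the Appendix derives them in this form.

\section{An Error Estimate Based on Multi-Step Kernels}\label{s:stability}

In this section, $X^{s,x}$ may be the flow of any It\^o equation with Lipschitz coefficients. It may also be a recursion $X_{t_{i+1}}=F_i(X_{t_i},\xi_i)$ with independent noises and finite $p$th moments, held constant between the times $t_i$. Put
\[
\omega_p=\max_{i<N}\Big(\int\Eb\sup_{t_i\le t<t_{i+1}}|X^{t_i,z}_t-z|^p\;\wt\lambda_i(dz)\Big)^{1/p}.
\]
For a recursion, $\omega_p=0$.

\begin{theorem}\label{t:stability}
Suppose that \eqref{lip} holds for $q=p\ge1$ with a constant $L\ge1$. Then, for every lattice and every stopping problem,
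\[
|v-\wt v|\le 12L^2\big(1+\lceil\log_2N\rceil\big)N^{1/p}\max(\varDelta_p,\omega_p).
\]
\end{theorem}

\begin{proof}
We may assume that $1\in D$. Otherwise, add this date with a constant reward and let the constant tend to $-\infty$. Take $\varDelta>\max(\varDelta_p,\omega_p)$ and $b=4L^2N^{1/p}\varDelta$. For a random variable $\zeta\ge0$,
\begin{equation}\label{excess}
\|\zeta\|_p\le4L^2\varDelta\quad\Longrightarrow\quad\Eb(\zeta-b)_+\le b^{1-p}\,\Eb\zeta^p\le b/N .
\end{equation}

Let $\Vc_t$ be the class of value functions at time $t$ of all stopping problems with dates in $[t,1]$. By \eqref{lip}, they are $L$-Lipschitz. For $f\in\Vc_{t_j}$ and $c\in\Rb$, let $T^c_{ij}f$ be the value at $t_i$ of the problem with rewards $r_t+c$ on $D\cap[t_i,t_j)$ and terminal reward $f$ at $t_j$. Both $T^c_{ij}f$ and $Q_{ij}f$ belong to $\Vc_{t_i}$. Define the early exercise premium
\[
P^c_{ij}f=T^c_{ij}f-Q_{ij}f .
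\]
Define $\wt T^c_{ij}$ and $\wt P^c_{ij}$ in the same way on the lattice. With $f_t(x)=\Eb f(X^{t,x}_{t_j})$, optional stopping gives
\begin{equation}\label{premium}
P^c_{ij}f(x)=\sup_\tau\Eb\big[(r_\tau+c-f_\tau)(X^{t_i,x}_\tau);\ \tau<t_j\big].
\end{equation}

We prove the following claim by induction on $l$. If $j-i\le2^l$, then for all $c$ and all $f\in\Vc_{t_j}$,
\begin{equation}\label{claim}
P^{c-(2l+1)b}_{ij}f-e^-\le\wt P^c_{ij}f\le P^{c+(2l+1)b}_{ij}f+e^+\quad\text{on }\Xc_i,
\end{equation}
where $e^\pm\ge0$ and $\int e^\pm\,d\wt\lambda_i\le(l+1)(j-i)b/N$.

Let $j=i+1$. Then $\wt P^c_{ij}f(z)$ is the largest of $0$ and the numbers $r_t(z)+c-\wt Q_{ij}f(z)$, $t\in D\cap[t_i,t_j)$. Let $O=\sup_{t_i\le t<t_j}|X^{t_i,z}_t-z|$. Since $Q_{ij}f(z)=\Eb f_t(X^{t_i,z}_t)$, each of these numbers differs from the corresponding integrand in \eqref{premium} by at most
\[
\zeta=(1+L)O+L\,\Eb O+L\,d_{ij}(z).
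\]
With $z\sim\wt\lambda_i$, the bound \eqref{excess} applies and gives \eqref{claim} for $l=0$, and hence for all $l$.

For $j>i+1$, choose $m$ with $0<m-i\le 2^{l-1}$ and $0<j-m\le2^{l-1}$. Put $c'=c+(2l-1)b$ and
\[
F=T^{c'}_{mj}f,\qquad F'=T^{c'+b}_{mj}f,\qquad H=Q_{mj}f,\qquad\psi=\wt Q_{mj}f-H .
\]
We have four inequalities with nonnegative errors $e_1,\dots,e_4$:
\begin{align*}
\wt T^c_{ij}f&\le\wt T^c_{im}(F+\psi)+e_1,\\
\wt T^c_{im}(F+\psi)&\le\wt Q_{im}\psi+\wt T^{c+b}_{im}F+e_2,\\
\wt T^{c+b}_{im}F&\le\wt Q_{im}F+P^{c'+b}_{im}F+e_3,\\
\wt Q_{im}(F-H)&\le Q_{im}(F'-H)+e_4 .
\end{align*}
The first and third follow from the induction hypothesis on the two parts. Since $\wt\lambda_i\wt Q_{im}=\wt\lambda_m$, they hold with $\int(e_1+e_3)\,d\wt\lambda_i\le l(j-i)b/N$.

For the second, optional stopping moves $\psi$ out of the terminal reward and subtracts $\wt Q_{am}\psi$ from the rewards in $[t_a,t_{a+1})$. Because $Q_{aj}f=Q_{am}H$, we have
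\[
|\wt Q_{am}\psi|=|\wt Q_{aj}f-\wt Q_{am}H|\le L(d_{aj}+d_{am}).
\]
Applying \eqref{excess} for $a=i,\dots,m-1$ gives $\int e_2\,d\wt\lambda_i\le(m-i)b/N$.

For the fourth, use the same stopping time for two initial points in \eqref{premium}:
\[
(F-H)(y)\le(F'-H)(x)+\Eb\Big(2L\sup_t|X^{t_m,x}_t-X^{t_m,y}_t|-b\Big)_+ .
\]
Integrate over optimal couplings of $Q_{im}(z)$ and $\wt Q_{im}(z)$. Then \eqref{lip} and \eqref{excess} give $\int e_4\,d\wt\lambda_i\le b/N$.

Put $e^+=e_1+\dots+e_4$, which satisfies the required bound. Combining the four inequalities and using $0\le F'-F\le b$, we obtain
\begin{align*}
\wt P^c_{ij}f-e^+&\le T^{c'+b}_{im}F+Q_{im}(F'-F)-Q_{ij}f\\
&\le T^{c'+2b}_{im}F'-Q_{ij}f\;\le\;P^{c'+2b}_{ij}f .
\end{align*}
This is the upper bound in \eqref{claim}. The lower bound follows from the same four steps, with shifts by $-b$, the errors subtracted, and the inequalities reversed.

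Finally, take $i=0$, $j=N$, $c=0$, $f=r_1$, and $l=\lceil\log_2N\rceil$. A shift of the rewards changes the value by at most the size of the shift. Hence
\[
|v-\wt v|\le L\varDelta+(2l+1)b+(l+1)b\le3(l+1)b.\qedhere
\]
\end{proof}

\section{Lattices of Nearly Optimal Size}\label{s:construction}

\begin{theorem}\label{t:main}
Assume (A1)--(A2), and let $\gamma>0$ and $p\ge1$. For every sufficiently small $\eps$ there is a lattice with equal time steps such that:
\begin{enumerate}
\item[(a)] $N\le\eps^{-2-\gamma}$, each $\Xc_i$ has at most $\eps^{-n-\gamma}$ points, and each point has at most $\eps^{-\gamma}$ successors;
\item[(b)] $\varDelta_p\le\eps$;
\item[(c)] the lattice is $\eps$-accurate.
\end{enumerate}
\end{theorem}

The plan is as follows. Time is divided into nested blocks, and the distribution of the state is corrected at the end of each block. An exact correction would need to remember where the block started, which would multiply the number of nodes. Instead, the chain regenerates from time to time and remembers only a coarse description of its last regeneration. Corrections are exact for runs that start from a regeneration. Every other run soon turns into such a run.

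\subsection{Scales and centers}

Fix $k\ge5$ and a small $\theta>0$, and let the integer $B$ tend to infinity. Put
\[
\delta_j=B^{-j},\quad\rho_j=\sqrt{\delta_j}\quad(j=1,\dots,k),\qquad h=\rho_k,\quad N=B^k=h^{-2},\quad K=h^{-\theta}.
\]
Constants $C$ may depend on $k$ and on the diffusion, but not on $\theta$ or $B$. Only finitely many occur, and we take $\theta$ so small that $K^C\rho_1\to0$ for all of them. All group elements that act on points below have norm at most $K^C\rho_1$, and these points have norm at most $2K$. The errors in Lemma~\ref{l:lift}(ii)--(iii) are therefore $o(h)$.

A quantity is \emph{negligible} if it is $O(h^q)$ for every $q$, uniformly in all data other than $k$, $\theta$, and the diffusion. ``With high probability'' means outside an event of negligible probability. All selections and couplings are taken to be measurable.

We shall use one consequence of \eqref{lip} repeatedly. Let $s_0<\dots<s_l$ with $l\le 2N$, and let $Y_i$ be adapted to a filtration $(\Fc_i)$. Suppose that the Brownian increments on $[s_i,s_{i+1}]$ are $\Fc_{i+1}$-measurable and independent of $\Fc_i$. Then, with high probability,
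\begin{equation}\label{telescope}
\big|Y_l-X^{s_0,Y_0}_{s_l}\big|\le K\sum_{i<l}\big|Y_{i+1}-X^{s_i,Y_i}_{s_{i+1}}\big| .
\end{equation}
To see this, telescope through the variables $X^{s_i,Y_i}_{s_l}$, and apply \eqref{lip} and Markov's inequality conditionally on $\Fc_{i+1}$.

Define the sets of \emph{inputs} and \emph{outputs} of level $j$:
\[
U_j=\{u\in G_0:\|u\|\le\kappa\rho_j\},\qquad
\Omega_j=\{g\in G_{\delta_j}:\|g\|\le K\rho_j\}.
\]
For each level $j$ and each time $s\in\delta_j\mathbb Z$, say that $c$ \emph{covers} $y$ if $|c\cdot u-y|\le h$ for some $u\in U_j$. Choose \emph{centers} one by one in the ball $\{|y|\le K+j\}$, each not covered by an earlier one, until the ball is covered. The centers are $h$-separated, so this process ends. For each $y$ in the ball, fix a pair $(c,u)$ that covers it, and call this pair the \emph{address} of $y$.

Call a center $c$ of level $j$ an \emph{$A$-ancestor} of a point $y$ if there is $g$ with $\|g\|\le A\rho_j$ such that $c\cdot g$ has the time of $y$ and $|c\cdot g-y|\le Ah$.

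\begin{lemma}\label{l:count}
For $1\le A\le K^C$, a point has at most $(CA)^C$ $A$-ancestors of a given level and time.
\end{lemma}
\begin{proof}
For an ancestor $c$ with element $g$, Lemma~\ref{l:lift} gives $c=y\cdot g^{-1}+w$ with $|w|\le2Ah$. By volume comparison in $G$ and in $\Rb^n$, the pairs $(g,w)$ can be divided into $(CA)^C$ classes, within which $\|g_1g_2^{-1}\|\le\kappa\rho_j$ and $|w_1-w_2|\le h/2$. For two ancestors in one class, $u=g_1g_2^{-1}$ belongs to $U_j$, and
\[
c_1\cdot u=(y\cdot g_1^{-1})\cdot u+w_1+o(h)=c_2+(w_1-w_2)+o(h).
\]
So $c_1$ covers $c_2$, and by symmetry $c_2$ covers $c_1$. Hence $c_1=c_2$.
\end{proof}

\subsection{A correction that forgets its input}

Let $\Omega$ be a compact metric space, and let $\varphi:\Omega\to\Rb^n$ be continuous with $\operatorname{diam}\varphi(\Omega)\le1$. Write $\beta\approx_{E,\eta}\mu$ if some coupling of $\beta$ and $\mu$ gives mass at most $\eta$ to $\{|\varphi(g)-\varphi(g')|>E\}$. For a kernel $u\mapsto\beta_u$ and a probability measure $\alpha$, write $\beta_\alpha=\int\beta_u\,\alpha(du)$.

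\begin{lemma}\label{l:correct}
Let $\beta_u$ and $\mu_u$ be stochastic kernels into $\Omega$ with $\beta_u\approx_{E,\eta}\mu_u$ and $\mu_-\le\mu_u\le\mu_+$ for all $u$. Suppose that
\[
\mu_-(\Omega)\ge1/A,\qquad\mu_+(\Omega)\le A,\qquad 0<E\le1,\qquad\eta\le(E/3)^n/(8A).
\]
Put $\Lambda=4\cdot5^nA^2$, $p_0=1/(8\cdot3^nA)$, and $p_1=p_0/(4\Lambda)$. There is a probability measure $\nu$ on $\Omega$ with the following property. For every $\alpha$ there is a random move on $\Omega$, whose outcome is either \emph{marked} or \emph{unmarked}, such that:
\begin{enumerate}
\item[(a)] the move changes $\varphi$ by at most $(2+2\sqrt n)E$;
\item[(b)] applied to $\beta_\alpha$, it yields a law within $\eta$ of $\mu_\alpha$ in total variation, with marked part exactly $p_0\nu$;
\item[(c)] applied to any $\beta_u$, it yields a marked part that dominates $p_1\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
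Partition $\Rb^n$ into half-open cubes of side $E$. For the preimage $F$ of a cube under $\varphi$, let $F^3$ and $F^5$ be the preimages of the concentric cubes of sides $3E$ and $5E$. At most $(3/E)^n$ of the sets $F$ are nonempty. Call $F$ \emph{good} if $\mu_-(F)>2\eta$ and $\mu_+(F^5)\le\Lambda\mu_-(F)$. Each of the two conditions discards $\mu_-$-mass at most $1/(4A)$.

Let $\nu$ be the normalized restriction of $\mu_-$ to the good sets. Then $\nu\le2A\mu_-$. For a good $F$ and any mixture $\beta$ of the $\beta_u$,
\begin{equation}\label{twosided}
\tfrac12\mu_-(F)\le\mu_-(F)-\eta\le\beta(F^3)\le\mu_+(F^5)+\eta\le2\Lambda\mu_-(F).
\end{equation}

Put $q_F=p_0\nu(F)/\beta_\alpha(F^3)$, so that $q_F\le1/(2\cdot3^n)$. From a point $g$, for each good $F$ with $g\in F^3$, move with probability $q_F$ to a sample of $\nu(\cdot\,|F)$, and mark the outcome. The total marking probability $q(g)$ is at most $1/2$. These moves change $\varphi$ by at most $2\sqrt nE$, and they carry $q\beta_\alpha$ to $p_0\nu$. Property (c) follows from \eqref{twosided}.

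It remains to carry $(1-q)\beta_\alpha$ to $\mu_\alpha-p_0\nu$. Let $q'=p_0\,d\nu/d\mu_\alpha\le1/2$. Let $\pi(dg,dg')$ be a coupling that witnesses $\beta_\alpha\approx_{E,\eta}\mu_\alpha$, and split it into
\[
\pi_0=\big(1-q(g)-q'(g')\big)\pi,\qquad\pi_1=q'(g')\pi,\qquad\pi_2=q(g)\pi .
\]
The source is the first marginal of $\pi_0+\pi_1$, and the target is the second marginal of $\pi_0+\pi_2$. The second marginal of $\pi_1$ is $p_0\nu$, and the first marginal of $\pi_2$ is $q\beta_\alpha$. We can therefore glue $\pi_1$, the reversal of the marked move, and $\pi_2$.

Adding $\pi_0$ gives a coupling of the source and the target. It changes $\varphi$ by more than $(2+2\sqrt n)E$ on mass at most $\eta$. Use its disintegration as the unmarked move, and stay in place whenever the proposed change exceeds this bound.
\end{proof}

\subsection{The nested procedures}

To each center $c$ of level $j$ and time $s$ we attach a random procedure that runs during $[s,s+\delta_j]$. It receives an input $u\in U_j$, which represents the position $c\cdot u$. It either fails or returns an output $g\in\Omega_j$, which represents the position $c\cdot g$.

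Let $\beta_u$ be the law of the output conditioned on success. Let $\mu_u$ be as in Lemma~\ref{l:lift}(iv) with $\delta=\delta_j$, and let $\varphi(g)=c\cdot g$. We shall ensure, for all $c$ and $u$, that
\begin{equation}\label{level}
\Pb(\text{failure})\le\eta,\qquad\beta_u\approx_{E_j,\eta}\mu_u,\qquad h\le E_j\le K^CBh,
\end{equation}
with $\eta$ negligible.

At level $k$, the procedure ignores its input and returns $\exp(\delta_ke_0)$. By Lemma~\ref{l:lift}(i), \eqref{level} holds with $E_k=K^Ch$.

Suppose that level $j+1$ has been constructed and satisfies \eqref{level}. Lemma~\ref{l:correct} applies to each of its centers $c'$, with $A=K^C$, and gives a measure $\nu_{c'}$ on $\Omega_{j+1}$. Put $\ell=\lceil K/p_1\rceil\le K^C$.

The procedure of a center $c$ of level $j$ holds an element $g\in G$ and a \emph{label} $a$. Initially $g=u$ and $a=\emptyset$. It performs $B$ rounds, each of duration $\delta_{j+1}$:
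\begin{enumerate}
\item Find the level-$(j+1)$ address $(c',u')$ of $c\cdot g$.
\item Run the procedure of $c'$ with input $u'$, keeping only $c$, $a$, and $c'$ in memory. Fail if it fails. Otherwise, let $g'$ be its output.
\item Apply to $g'$ the move of Lemma~\ref{l:correct}, for the measure $\alpha_{a,c'}$ defined below. Call the result $g''$. If it is marked, set $a=c'$. Fail if $\ell$ consecutive rounds have been unmarked.
\item Replace $g$ by an element of least norm among those for which $\|g\|\le K\rho_j$, the point $c\cdot g$ has the current time, and $|c\cdot g-c'\cdot g''|\le2h$. Fail if there is none.
\end{enumerate}
The output is the final $g$. A center carries its time, so the test in Step 3 depends only on the label and the clock.

To define $\alpha_{a,c'}$, consider the \emph{unrestricted} procedure, in which $g'$ is drawn from $\beta_{u'}$ and the test in Step 3 is omitted. Let $a$ be a center of level $j+1$ with time in $[s,s+\delta_j)$. The \emph{pure run of $a$} is the unrestricted procedure started at Step 4 of the round of $a$, with $c'=a$, label $a$, and $g''\sim\nu_a$.

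We let $\alpha_{a,c'}$ be the conditional law of $u'$ in the pure run of $a$, given that the center $c'$ is selected while the label is still $a$. This law involves only the moves of earlier rounds, so it is well defined by recursion in time. If $a=\emptyset$ or the condition has probability zero, we take any fixed law on $U_{j+1}$. These measures also depend on $c$.

\begin{lemma}\label{l:level}
The procedures of level $j$ satisfy \eqref{level}.
\end{lemma}

\begin{proof}
We start with an observation on Step 4. If $g$ is the element at the start of a round, then $|c\cdot g-c'\cdot u'|\le h$. By Lemma~\ref{l:lift}, the element $g^*=g(u')^{-1}g''$ satisfies $|c\cdot g^*-c'\cdot g''|\le2h$. Therefore
\begin{equation}\label{tether}
\|g^*\|\le K\rho_j\quad\Longrightarrow\quad\text{Step 4 succeeds, and }\|g_{\rm new}\|\le\|g^*\| .
\end{equation}

\emph{The reference chain.} Replace Steps 2 and 3 by drawing $g''$ from $\mu_{u'}$. This defines a Markov chain for $g$, with a substochastic kernel $\mathcal R$ in each round. Up to a negligible error, $g''=u'S$, where $S$ is the signature of a fresh Brownian increment. Then $g^*=gS$.

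Suppose that this chain starts with $\|g\|\le2\rho_j$. For $q>2k$, the function $\Phi(g)=\|g\|^q+\rho_j^q$ is $C^2$. Regard the $e_i$ as left-invariant vector fields. By homogeneity,
\[
\Big|\Big(e_0+\tfrac12\sum_{i\ge1}e_i^2\Big)\Phi\Big|\le C_q\|g\|^{q-2}\le C_q\Phi/\delta_j .
\]
It\^o's formula gives $\Eb\,\Phi(gS)\le e^{C_q/B}\Phi(g)$. By \eqref{tether}, Step 4 can only decrease $\Phi$, up to the first round with $\|gS\|>K\rho_j$. Markov's inequality bounds the probability of such a round by $C_qBK^{-q}$. Since $q$ is arbitrary, the reference chain fails with negligible probability.

By Lemma~\ref{l:lift}, with high probability each of its rounds ends within $5h$ of the solution of \eqref{sde} started from the position at the beginning of that round.

\emph{Pure runs follow the reference chain.} Consider a pure run. We claim that, at the start of each round, the joint law of $g$ and the label is a nonnegative combination, over labels $a$, of the law of the pure run of $a$ restricted to the event that its label is still $a$.

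This is true initially. If it holds at the start of a round, then the conditional law of $u'$ given $(a,c')$ is $\alpha_{a,c'}$. By Lemma~\ref{l:correct}(b), the marked part of $g''$ is a multiple of $\nu_{c'}$, and so it starts a pure run of $c'$. The unmarked part continues the pure run of $a$. This proves the claim.

The same lemma shows that, given $(a,c')$, the law of $g''$ is within $\eta$ of $\int\mu_{u'}\,\alpha_{a,c'}(du')$. For fixed $c$, Step 4 depends only on $(c',g'')$. So each round transforms the law of $g$ by $\mathcal R$, up to $\eta$ in total variation. The final laws of a pure run and of the reference chain with the same start thus differ by at most $B\eta$. This comparison includes the probability of failure.

\emph{Every run soon becomes pure.} Run the unrestricted procedure from an arbitrary input $u$. By Lemma~\ref{l:correct}(c), we may attach to each round a coin with conditional success probability $p_1$, given the past. On success, the outcome is marked and $g''$ has the conditional law $\nu_{c'}$. These coins are used only in the proof.

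The probability of $\ell$ consecutive unsuccessful coins is at most $Be^{-K}$. Together with \eqref{level} at level $j+1$, this shows that the actual and unrestricted procedures agree with high probability. It also shows that, with high probability, the first success occurs within $\ell$ rounds. During these rounds, \eqref{tether} ensures that Step 4 succeeds and that
\[
\|g\|\le\rho_j+2\ell K\rho_{j+1}\le2\rho_j .
\]

From the first success on, the run is pure. We may therefore continue it by the reference chain, with a negligible change in the final law. In particular, failure has negligible probability.

In each round up to the first success, couple $g'$ with a Brownian increment, using \eqref{level} at level $j+1$. By Lemmas~\ref{l:lift} and \ref{l:correct}(a), with high probability the round contributes at most $CE_{j+1}$ to the sum in \eqref{telescope}. Each later round contributes at most $5h$. So, with high probability, the final position is within $K(C\ell E_{j+1}+5Bh)$ of $X^{s,c\cdot u}_{s+\delta_j}$. That point is in turn within $h$ of $c\cdot(uS_{\delta_j})$.

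Hence $\beta_u\approx_{E_j,\eta}\mu_u$ with $E_j=K^C(E_{j+1}+Bh)$ and a new negligible $\eta$. Since $k$ is fixed, $E_j\le K^CBh$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Start from $y=x_0$. At each time in $\delta_1\mathbb Z\cap[0,1]$, fail if $|y|>K$. Otherwise, take the level-$1$ address $(c,u)$ of $y$, run the procedure of $c$ with input $u$, and replace $y$ by its output position.

At time $t_i=i/N$, let the \emph{node} be the list
\[
(c_1,a_1,\,c_2,a_2,\,\dots,\,c_{k-1},a_{k-1},\,c_k)
\]
of the centers and labels of the procedures running just after $t_i$. Its location is $c_k$. After a failure, the chain stays at one extra node located at the origin. Level $k$ ignores its input, and the other levels keep nothing else in memory. The nodes therefore form a Markov chain.

We place the deterministic initial node at $x_0$, which moves it by at most $K^Ch$. We move the other nodes by at most $h$ to make their locations distinct. This defines a lattice.

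\emph{Size.} The centers $c_k$ are $h$-separated, so there are at most $(CK/h)^n$ of them at each time. By Step 1, $|c_j\cdot(g(u')^{-1})-c_{j+1}|\le2h$. Thus $c_j$ is a $2K$-ancestor of $c_{j+1}$.

Now let $c'$ and $c'_+$ be the centers selected in two consecutive rounds of one level-$j$ procedure. Steps 4 and 1 give $|c'\cdot w-c'_+|\le4h$ for some $w\in G$ with $\|w\|\le2K\rho_{j+1}$. Compose at most $\ell$ such relations, applying Lemma~\ref{l:lift} to each error and the product of the remaining elements. It follows that a nonempty label $a_j$ is a $C\ell K$-ancestor of $c_{j+1}$, at one of at most $\ell$ times.

By Lemma~\ref{l:count}, each $c_k$ belongs to at most $K^C$ nodes. Hence $|\Xc_i|\le K^Ch^{-n}$.

Barring failure, the corrections, Steps 4, and address selections performed at one time move the position by at most $K^CBh$ in total. The same bound holds between consecutive locations. So a node has at most $K^CB^n$ successors.

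\emph{Kernels.} By \eqref{level} and \eqref{telescope}, with high probability the top-level positions stay within $K^CB^2h=o(1)$ of a solution of \eqref{sde}, up to and including the first time that $|y|>K$. By \eqref{osc}, the total probability of failure is negligible.

Fix $i<i'$. The interval $[t_i,t_{i'}]$ is a union of at most $2kB$ consecutive intervals, each of which is the duration of one procedure of some level. Using \eqref{level}, couple these procedures successively with Brownian increments, conditionally on their inputs. After a failure, use independent increments. At each endpoint of these intervals, the output position, the next input position, and the location of the node differ by at most $K^CBh$. By \eqref{telescope}, with high probability,
\[
\big|\wt X_{t_{i'}}-X^{t_i,\wt X_{t_i}}_{t_{i'}}\big|\le K^CB^2h .
\]
The Brownian increments are independent of $\wt X_{t_i}$. Conditioning on $\wt X_{t_i}=z$ therefore couples $\wt Q_{ii'}(z)$ with $Q_{ii'}(z)$. All locations have norm at most $2K$. By \eqref{osc} and the Cauchy--Schwarz inequality, the exceptional event contributes negligibly to the $p$th moment. Thus, for each fixed $p$ and large $B$,
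\[
\varDelta_p\le K^CB^2h,\qquad\omega_p\le C_pKh .
\]

\emph{Choice of parameters.} Recall that $B=h^{-2/k}$. By Theorem~\ref{t:stability}, both $\varDelta_p$ and the error of every stopping problem are at most
\[
C_p\,h^{1-4/k-2/p-C\theta}\log(1/h).
\]
Since $\varDelta_p$ is nondecreasing in $p$, we may increase $p$. Given a small $\gamma'>0$, choose $k$ and $p$ large, and then $\theta$ small. For all large $B$, the errors are at most $h^{1-\gamma'}$, each stage has at most $h^{-n-\gamma'}$ nodes, and each node has at most $h^{-\gamma'}$ successors. Take the least $B$ with $h^{1-\gamma'}\le\eps$. If $\gamma'$ is small enough in terms of $\gamma$ and $n$, then (a)--(c) follow. \qed

\begin{example}
The multi-asset Black--Scholes model satisfies (A1)--(A2) for every volatility matrix, including singular ones. It still does when time integrals of the prices are added to the state. A single lattice therefore prices all Bermudan basket and Asian options with $1$-Lipschitz discounted payoffs, within $\eps$. Observed at $T$ exercise dates, it has at most $T\eps^{-n-\gamma}$ points, where $n$ is the dimension of the enlarged state.

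The same lattice handles a holder who maximizes the lower Average Value at Risk of the stopped reward,
\[
\sup_\tau\,\sup_{z\in\Rb}\Eb\big[z-\alpha^{-1}(z-r_\tau(X_\tau))_+\big],\qquad\alpha\in(0,1].
\]
For each $z$ the reward is $\alpha^{-1}$-Lipschitz, so the error is at most $\eps/\alpha$.
\end{example}

\begin{remark}
Theorem~\ref{t:main} bounds the size of the lattice, and hence the cost of a backward pass through it. It does not bound the cost of computing the transition probabilities. Its threshold for $\eps$ depends on $\gamma$, $p$, and the diffusion. Only the construction uses smoothness, and we do not know whether the theorem holds under (A1) alone.
\end{remark}

\section{Lower Bounds}\label{s:lower}

In this section, $X$ is a standard Brownian motion started at $0$, and $c>0$ denotes constants that depend only on $n$.

\begin{theorem}\label{t:lower}
For small $\eps$, every $\eps$-accurate lattice has at least $c\eps^{-2}$ stages in $[1/2,1]$, each with at least $c\eps^{-n}$ points.
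\end{theorem}
\begin{proof}
For $t_i\ge1/2$, take $D=\{t_i\}$ and the reward $\operatorname{dist}(\cdot,\Xc_i)$. Its lattice value is $0$. Hence $X_{t_i}$ lies within $2\eps$ of $\Xc_i$ with probability at least $1/2$. Since its density is bounded, $|\Xc_i|\ge c\eps^{-n}$.

Next, let $[s,s+\delta]\subset[1/2,1]\cap[t_i,t_{i+1})$, and put $f(x)=\sqrt\delta\sin(x_1/\sqrt\delta)$. Use the reward $f$ with $D=\{s\}$ and with $D=\{s,s+\delta\}$. The two lattice values coincide. The two true values differ by
\[
\Eb\max\big(f,e^{-1/2}f\big)(X_s)-\Eb f(X_s)=(1-e^{-1/2})\,\Eb\big(-f(X_s)\big)_+\ge c\sqrt\delta .
\]
So $c\sqrt\delta\le2\eps$, which gives the bound on the number of stages.
\end{proof}

\begin{remark}\label{r:onestep}
Take $N$ equal steps and at most $M$ points per stage. The density argument above gives $d_{i,i+1}(z)\ge cN^{-1/2}M^{-1/n}$ for every $z$. The sum of the one-step distances is therefore at most $\eps$ only if $M\ge c(\sqrt N/\eps)^n$. For an $\eps$-accurate lattice this forces $M\ge c\eps^{-2n}$. Thus no estimate that adds up one-step distances can give Theorem~\ref{t:main}.
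\end{remark}

We now turn to the mapping \eqref{msd} with $\varkappa=N^{-1/2}$. At this scale, the risk premium of a Brownian increment is proportional to its duration.

\begin{theorem}\label{t:msd}
Let $n=1$, $t_i=i/N$, $\varkappa=N^{-1/2}$, and $v_N(x)=\min(1,x_+)$. There is $\eps_0>0$ such that the following holds for all large $N$. If a lattice on these times reproduces both $\Eb v_N(X_1)$ and the value $v_0(0)$ of \eqref{backward} with \eqref{msd} within $\eps_0$, then $\max_i|\Xc_i|\ge c\sqrt N$.
\end{theorem}
\begin{proof}
Let $M=\max_i|\Xc_i|$. Let $\wt v_i$ solve \eqref{backward} on the lattice, and put $Y_i=\wt v_i(\wt X_{t_i})\in[0,1]$. Define
\[
m_i=\Eb(Y_{i+1}\mid\wt X_{t_i}),\qquad\xi_i=Y_{i+1}-m_i,\qquad a_i(z)=\Eb\big(|\xi_i|\,\big|\,\wt X_{t_i}=z\big).
\]
Then $Y_i=m_i+\frac\varkappa2a_i(\wt X_{t_i})$. The risk premium on the lattice is
\[
\Pi=Y_0-\Eb Y_N=\frac\varkappa2\sum_i\Eb|\xi_i|\le1 .
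\]
Let $Y'$ come from an independent copy of the chain. Conditioning on the current nodes and using Jensen's inequality, we get
\begin{align*}
\Eb Y_{i+1}^2&\ge\Eb Y_i^2-\varkappa\,\Eb|\xi_i|+\Eb\xi_i^2,\\
\Eb|Y_{i+1}-Y'_{i+1}|&\ge\Eb|Y_i-Y_i'|-\varkappa\,\Eb|\xi_i|+\sum_z\wt\lambda_i(z)^2a_i(z).
\end{align*}
The last term comes from the event that both copies are at the same node. Summation gives $\sum_i\Eb\xi_i^2\le3$ and $\sum_{i,z}\wt\lambda_i(z)^2a_i(z)\le3$.

Let $\vartheta>0$. The nodes with $\wt\lambda_i(z)\ge\vartheta/M$ contribute at most $3M/\vartheta$ to $\sum_i\Eb|\xi_i|$. The other nodes have total probability at most $\vartheta$ at each stage, so they contribute at most $\sqrt{3\vartheta N}$. Choosing $\vartheta=(M/\sqrt N)^{2/3}$ yields
\begin{equation}\label{collapse}
\Pi\le3\,(M/\sqrt N)^{1/3}.
\end{equation}

For the Brownian motion, \eqref{msd} dominates the expectation under the density $1+\varkappa(\mathbf 1_{\{\Delta X>0\}}-\frac12)$, where $\Delta X$ is the next increment. Under these densities the increments are independent, with mean $1/(N\sqrt{2\pi})$ and second moment $1/N$. By backward induction and the central limit theorem,
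\[
\liminf_{N\to\infty}\big(v_0(0)-\Eb v_N(X_1)\big)\ge\Pi_0:=\Eb v_N\big(X_1+1/\sqrt{2\pi}\big)-\Eb v_N(X_1)>0 .
\]
With $\eps_0=\Pi_0/4$, the lattice must have $\Pi\ge\Pi_0/3$ for large $N$. Now \eqref{collapse} gives $M\ge c\sqrt N$.
\end{proof}

\appendix
\section{Proof of the Statements in \S\ref{s:prelim}}

\begin{proof}[Proof of Lemma \ref{l:lift}]
If $g=\exp\xi$ and $\|g\|\le R\le1$, then the components of $g$ and $\xi$ of weight $w$ are $O(R^w)$. By (A2), the field $\Gamma\xi$ and its first derivatives are bounded by $K^CR$ on $\{|x|\le3K\}$. For $R$ below a suitable negative power of $K$, the flows in question stay in this ball, and Gronwall's inequality gives (i).

Let $f$ be a fixed smooth function whose derivatives grow polynomially in $x$, uniformly in time. Apply Taylor's formula along the flow and discard the terms of weight above $k$:
\begin{equation}\label{taylor}
f(x\cdot g)=(\Gamma g)f(x)+O(K^CR^{k+1}).
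\end{equation}
For (ii), use \eqref{taylor} for a coordinate function $f$ at the point $x\cdot g$, and then for each of the finitely many functions that make up $(\Gamma g')f$. This gives
\[
f\big((x\cdot g)\cdot g'\big)=(\Gamma g)(\Gamma g')f(x)+O(K^CR^{k+1}).
\]
The operators $(\Gamma g)(\Gamma g')$ and $\Gamma(gg')$ differ only by terms of weight above $k$. A further use of \eqref{taylor} proves (ii).

For (iii), the Stratonovich--Taylor formula \cite[Ch.~5]{KP} expresses $f(X^{s,x}_{s+\delta})-(\Gamma S_\delta)f(x)$ as a finite sum of iterated integrals of weight at least $k+1$. By (A2), \eqref{osc}, and the Burkholder--Davis--Gundy inequality, its $L_q$ norm is at most $C_qK^{C'}\delta^{(k+1)/2}$, with $C'$ independent of $q$. Markov's inequality and \eqref{taylor}, with $R=K\sqrt\delta$, give (iii).

For (iv), we may assume by scaling that $\delta=1$. The measure $\int_0^\infty\Pb(S_t\in\cdot)\,dt$ is locally finite on $G$, because $t(S_t)=t$. Away from the identity, it is annihilated by $\frac12\sum_{i\ge1}e_i^2-e_0$. The fields $e_0,\dots,e_d$ generate $\mathfrak g$, so this operator is hypoelliptic \cite{Ho}, and the measure has a smooth density there.

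This density is homogeneous of degree $2-d_G<0$, where $d_G\ge3$ is the homogeneous dimension of $G$. It is therefore bounded on $G_1$, where $\|g\|$ is bounded away from zero. Its restriction $\psi$ to $G_1$ is the Lebesgue density of $S_1$, in exponential coordinates.

The density of $uS_1$ is $\psi(u^{-1}g)$. By continuity, for some $\kappa\in(0,1)$ it is bounded below by a positive constant on a fixed ball in $G_1$, for all $u\in G_0$ with $\|u\|\le\kappa$. This gives $\mu_-$. For large $K$, the conditioning event has probability at least $1/2$. So we may take $\mu_+$ to be $2\sup\psi$ times the Lebesgue measure on $\{g\in G_1:\|g\|\le K\}$, which has mass at most $K^C$.
\end{proof}

\end{document}
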